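# ADVICE UTILITY WITHOUT REPRODUCIBILITY: ON SHARED-SEED DISTILLATION OF LOW-ENTROPY TEACHERS UNDER PRIVATE REWARD FEEDBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Must decentralized agents be able to reproduce a privileged teacher in order to earn its return? We show that they need not, provided that the teacher's choices carry little entropy over time, each agent privately observes an unbiased estimate of the team reward, and the agents share a random seed. Each of $n$ agents predicts the teacher's joint action by on-policy cross-entropy, samples from that prediction, and executes its own coordinate. We construct a coupling of these samples with the following guarantee. If the teacher uses $M$ joint actions and has entropy at most $h$ per round, exact predictors lose at most $5(n^4M^2h)^{1/3}$ per round, for arbitrary rewards in $[0,1]$. The agents do not communicate or observe each other. Fitting error enters additively, and the teacher's irreducible discrepancy does not enter at all. Already for two agents, no coupling of exact predictors improves the exponent $1/3$, and a second upper bound has the optimal dependence on $M$ up to logarithms. The objective also matters. On a $T$-round task with a fixed optimal teacher, pure Jensen–Shannon imitation loses $\Omega(1/\log T)$ per round, with or without a discrepancy gate, while our procedure loses $O(T^{-1/3})$.

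## 1 Introduction

A student that lacks its teacher's information learns the teacher's average behavior given what the student can see (Weihs et al., 2021). In a team, each student forms a different average. The resulting actions may fail to fit together, even if every action of the teacher is optimal.

Anonymous (2026) examines a natural response, which is to weight each target by how well a local auxiliary reproduces it. In a two-agent game, that weighting worsens a small Jensen–Shannon divergence (JSD) update and yet improves the limiting policy. Reproducibility and advice utility are therefore different quantities. This leaves the constructive question open. If low discrepancy does not certify good advice, what does make imitation succeed?

We answer this question for teams that act repeatedly, remember private reward observations, and share a seed. The loss in return is bounded by how much one more reward observation would *reduce* each agent's discrepancy. These reductions sum to at most the entropy of the teacher's action sequence. A team therefore approaches the return of any teacher with small enough entropy per round, even if no agent ever identifies the teacher's action.

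For one agent, this is the information-theoretic analysis of Thompson sampling (Russo & Van Roy, 2016; Min & Russo, 2023). That analysis needs the whole action to be drawn from a single posterior. A team has $n$ posteriors, and both independent sampling and identical sampling from a common seed can lose a constant forever. We give a coupling that leaves every agent's action distribution unchanged but makes costly disagreement informative.

Our contributions are:

- A return guarantee for shared-seed cross-entropy distillation, valid for any team size, bounded rewards, and private information structure with unbiased reward feedback (Section 3).
- A two-agent lower bound for every coupling of exact predictors, which matches the exponent and, up to logarithms, the dependence on $M$ (Section 4).
- Separations from pure JSD imitation and from simpler couplings, and a version in which agents predict only small groups of teammates (Section 5).

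## 2 Prediction and team return

A team of $n$ agents with finite action sets plays $T$ rounds. In round $t$, the environment fixes a reward function $r_t$ from joint actions to $[0,1]$. The teacher picks $Z_t$ from a known set $\mathcal Z$ of $M$ joint actions, which we call *plans*. Agent $i$ knows only its history $H_{t,i}$, an element of a standard Borel space. The joint law of

$$\omega_t=(Z_t,r_t,H_{t,1},\dots,H_{t,n})$$

is unrestricted. In particular, the teacher need not be optimal.

A public seed $U_t$ is then drawn independently of $\omega_t$. Agent $i$ chooses $A_{t,i}$ as a function of $(H_{t,i},U_t)$ and privately observes $Y_{t,i}\in[0,1]$, where

$$\mathbb E[Y_{t,i}\mid\omega_t,U_t]=r_t(A_t). \tag{1}$$

Its next history contains $(H_{t,i},U_t,Y_{t,i})$ and possibly further private signals. A round may be a whole episode, with local policies as actions.

We measure the loss per round,

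$$\Delta=J_{\rm teach}-J_{\rm team},\qquad J_{\rm teach}=\frac1T\sum_t\mathbb E\,r_t(Z_t),\qquad J_{\rm team}=\frac1T\sum_t\mathbb E\,r_t(A_t).$$

If the students do not influence later pairs $(r_t,Z_t)$, then $J_{\rm teach}$ is the teacher's own average return. Otherwise the comparison is made along the students' trajectory. We write $\mathrm{Ent}$ for Shannon entropy in nats.

### 2.1 What the students estimate

Agent $i$ has an auxiliary $q_{t,i}(\cdot\mid H_{t,i})$, a distribution on plans. The minimizer of cross-entropy under the students' own rollouts is

$$q^*_{t,i}(c)=\Pr(Z_t=c\mid H_{t,i}).$$

We call this auxiliary *exact*. The law of round $t$ depends only on earlier auxiliaries, so exact auxiliaries are well defined by forward induction. The teacher supplies labels during training and is absent at deployment.

The forward-KL discrepancy of $q_{t,i}$ from the teacher's action is the conditional variation $\mathrm{Ent}(Z_t\mid H_{t,i})$ plus the fitting error $\mathbb E\,\mathrm{KL}(q^*_{t,i}\|q_{t,i})$. We use

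$$e_t=\sum_i\mathbb E\|q_{t,i}-q^*_{t,i}\|_1,\qquad \bar e=\frac1T\sum_te_t.$$

By Pinsker's inequality, $\bar e\le n\sqrt{2\xi}$ if the fitting error averages $\xi$ over agents and rounds. The *discrepancy drop* is

$$I_{t,i}=\mathrm{Ent}(Z_t\mid H_{t,i})-\mathrm{Ent}(Z_t\mid H_{t,i},U_t,Y_{t,i})=I(Z_t;Y_{t,i}\mid H_{t,i},U_t). \tag{2}$$

### 2.2 The sampler and the correlation it creates

Fix an integer $L\ge1$ and put $N=n(L+1)$. Give agent $i$ the grid

$$\mathcal G_i=\{0\}\cup\{i,\ i+n,\ i+2n,\dots\}.$$

Different agents share no positive grid point. The seed is an i.i.d. sequence of *proposals* $(c_s,m_s,V_s)$, $s=0,1,\dots$. The three components are independent and uniform on $\mathcal Z$, $\{1,\dots,N\}$, and $[0,1]$.

**Staggered sampling.** Agent $i$ reads the proposals in order. At proposal $s$:

1. It sets $x=nL\,q_i(c_s)$ and finds consecutive points $u\le x<v$ of $\mathcal G_i$.
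2. It sets its threshold $\kappa$ to $v$ if $V_s<(x-u)/(v-u)$, and to $u$ otherwise.
3. If $m_s\le\kappa$, it accepts $c_s$, executes coordinate $i$ of that plan, and stops.

Writing $q=q_i(c_s)$, the rounding satisfies

$$\mathbb E\kappa=nLq,\qquad 0\le\kappa\le N-1,\qquad \Big|\frac\kappa N-q\Big|\le\frac2L,\qquad \Pr(\kappa=0)\le(1-Lq)_+. \tag{3}$$

A proposed plan $c$ is accepted with probability $q_i(c)L/(L+1)$. The accepted plan therefore has law exactly $q_i$, and the agent reads at most $2M$ proposals on average. The sampler uses no rewards, values, or gates.

## 3 Ungated imitation can attain the teacher's return

### 3.1 A comparison within one round

**Proposition 1 (Lost return forces a discrepancy drop).** *In the model of Section 2, staggered sampling satisfies, in every round,*

$$\mathbb E[r_t(Z_t)-r_t(A_t)]\le\frac{3nM}{L}+2e_t+\sqrt{2nML}\,\sum_i\sqrt{I_{t,i}}.$$

*Proof sketch.* Suppose the first proposed plan is $c$. As $m_0$ decreases, the agents accept it one at a time. Let $g_i(c)$ be the change in expected team reward when agent $i$ joins. Up to rounding, these changes sum to the advantage of plan $c$ over the current team. Rejecting a proposal restarts the sampler, which gives $\sum_{i,c}q_i(c)g_i(c)\approx0$. Hence

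$$r(Z)-\mathbb E[r(A)\mid\omega]\approx\sum_i\sum_cg_i(c)\big(\mathbf 1\{Z=c\}-q_i(c)\big).$$

Agent $i$ can estimate $g_i(c)$ from its own rewards on the two sides of its own threshold, because no teammate switches there. With an exact auxiliary, the expectation of its summand is a covariance between its feedback and the teacher's plan. Such a covariance is bounded by mutual information. Appendix A gives the full proof.

### 3.2 Why the loss vanishes over time

**Theorem 2 (Return guarantee for a low-entropy teacher).** *In the model of Section 2, let all agents use staggered sampling, and suppose $\mathrm{Ent}(Z_1,\dots,Z_T)\le hT$ for some $h>0$.*

*(a) With $L=\lceil(M/(nh))^{1/3}\rceil$,*

$$\Delta\le5\,(n^4M^2h)^{1/3}+2\bar e.$$

*(b) If $\varepsilon=(n^5Mh)^{1/3}\le1$, then with $L=\lceil nM/\varepsilon\rceil$,*

$$\Delta\le(8\varepsilon+2\bar e)\,\lceil\log_2(2/\varepsilon)\rceil.$$

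*Proof sketch.* Each agent's discrepancy drops sum to at most $hT$, which gives (a). That argument uses only the first proposal. For (b), we apply the same identity at about $M/(2n)$ positions and extrapolate back to the first position by a low-degree polynomial. Appendix B gives the full proof.

The conditional variation appears in neither bound. Fitting error appears as an average, so it does not compound with $T$.

**Two examples.** If the teacher's plan is fixed throughout the task, we may take $h=(\log M)/T$. Exact auxiliaries then lose $O(T^{-1/3})$ per round for fixed $n$ and $M$. This holds even if the rewards vary and the teacher chose its plan with knowledge of all of them.

Anonymous (2026) calibrates discrepancy on a hidden bit that flips with probability $f$. Suppose the teacher tells two agents to play the current bit. Then we may take $h=\mathrm{Ent}(\mathrm{Ber}(f))+(\log2)/T$, and exact auxiliaries lose at most $20h^{1/3}$. The bound holds for every reward and every level of noise in the state observations.

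**Small entropy is necessary.** Take any exogenous teacher process, no side signals, and the observed reward $r_t(a)=\mathbf 1\{a=Z_t\}$. Even a centralized controller must choose $A_t$ from $Z_1,\dots,Z_{t-1}$ and independent randomness. Fano's inequality and concavity give

$$\frac1T\mathrm{Ent}(Z_1,\dots,Z_T)\le\mathrm{Ent}(\mathrm{Ber}(\Delta))+\Delta\log M.$$

Fix $n$ and $M$, and consider a sequence of exogenous teacher processes without side signals. Some controller achieves vanishing loss for all rewards if and only if the entropy per round tends to zero. Whenever that holds, Theorem 2 shows that decentralized imitation achieves it too.

## 4 Measuring the rate against a lower bound

Centralized Thompson sampling loses $O(\sqrt{Mh})$ per round (Min & Russo, 2023). The exponent $1/3$ is an unavoidable cost of imitating from separate histories. By a *coupling* we mean any choice of seed distribution and of maps from $(H_{t,i},U_t)$ to actions that gives the agents their prescribed action laws.

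**Theorem 3 (No coupling improves the exponent).** *There is a universal $c_0>0$ with the following property. For every even $M\ge2$ and every $T\ge M$, there is a two-agent task with $M$ plans, noiseless rewards, and an optimal teacher whose plan is fixed over time, on which every coupling of exact auxiliaries has*

$$\Delta\ge c_0\left(\frac bT\right)^{1/3},\qquad b=\left\lceil\frac{M}{2\log_2(T+1)}\right\rceil.$$

*Proof sketch.* The team is rewarded for matching. Agent 1 receives weak private signals, so its posterior drifts by about $\sqrt{\ell/T}$ in $\ell$ rounds. Agent 2 can learn about the drift only from failures to match. Fewer than $b$ failures cannot describe a drift in $M/2$ coordinates. An untracked drift causes about $\ell\sqrt{\ell/T}$ failures. Equating these counts gives the rate. Appendix C gives the full proof.

Here $h=(\log M)/T$. For two agents and fixed $M$, the worst-case loss of the best coupling is therefore $\Theta(h^{1/3})$. For growing $M$, Theorem 2(b) is tight up to logarithmic factors in $M$ and $T$. The lower bound concerns imitation only, since agents that ignore the teacher can solve this particular task.

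The same task shows that reproducibility is unnecessary. Each agent's conditional variation stays above $\log(M/2)$ in every round, against a maximum of $\log M$. Staggered sampling nevertheless has vanishing loss as $T$ grows.

## 5 Which parts of the procedure are needed?

### 5.1 JSD imitation can require exponentially many rounds

For a binary target, let a *gated JSD student* play action one with the probability $x$ that minimizes

$$\sum_{z\in\{0,1\}}q^*(z)\,w_z\,\mathrm{JSD}(\delta_z,\mathrm{Ber}(x)),\qquad w_z=\psi\big(\mathrm{JSD}(\delta_z,q^*)\big).$$

Here $\psi$ is positive and nonincreasing. This covers the limiting policies under both constant and exponential weighting in Anonymous (2026), applied at each history.

**Proposition 4.** *For every $T$, there is a two-agent, two-plan task with a fixed, uniquely optimal teacher on which gated JSD students satisfy*

$$\Delta\ge\frac1{4(1+\log_2(2T+1))}$$

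*for every $\psi$ and every coupling.*

Staggered sampling from exact auxiliaries loses at most $20T^{-1/3}$ on the same task. A worst-case loss of $\epsilon$ thus requires $2^{\Omega(1/\epsilon)}$ rounds under JSD, while $O(\epsilon^{-3})$ rounds suffice under cross-entropy. JSD suppresses the unlikely target that would reveal the teacher's information, and a discrepancy gate can only suppress it further (Appendix D).

### 5.2 Do simpler couplings suffice?

**Proposition 5.** *Each rule below has $\Delta\ge1/3$ for all $T$ on some task with two plans, a fixed optimal teacher, exact auxiliaries, and noiseless rewards:*

1. *Two agents sample independently.*
2. *Three agents sample plans by applying the same map to their own posterior and the common seed.*
3. *Two agents act through task-independent maps of the seed and the posterior of their own coordinate alone.*

Case 2 includes shared Gumbel noise, shared inverse-CDF sampling, and ordinary shared rejection sampling. The agents' randomness must be correlated, but identical treatment of the agents can hide who disagrees with whom. Case 3 explains why the auxiliary predicts teammates' actions. Appendix D proves all three.

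### 5.3 Must every agent predict the whole team?

The number of plans can be exponential in $n$. Local predictions still give a guarantee. Let $\mathcal C$ be a family of groups that covers the team, each of size at most $k$. Let $\mathcal Z_C$ be the set of restrictions of plans to $C$, and put $M_{\mathcal C}=\sum_C|\mathcal Z_C|$.

A proposal now carries a uniform pair $(C,z)$ with $z\in\mathcal Z_C$. Only members of $C$ consider it. Each uses its exact posterior probability of $Z_{t,C}=z$. In the sampler, $k$ replaces $n$, and the agent's rank in $C$ determines its grid. Each agent's action still has the posterior law of its own teacher coordinate.

**Theorem 6 (Little group advice remains useful).** *If $\mathrm{Ent}(Z_1,\dots,Z_T)\le hT$ with $h>0$, this sampler with $L=\lceil(M_{\mathcal C}/(n|\mathcal C|h))^{1/3}\rceil$ satisfies*

$$\frac1T\sum_t\sum_{C\in\mathcal C}\mathbb E\big[r_t(Z_{t,C},A_{t,-C})-r_t(A_t)\big]\le5k\,\big(n|\mathcal C|M_{\mathcal C}^2h\big)^{1/3}.$$

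*In particular, suppose that agents with $K$ actions each form a ring, and that $r_t$ is a sum of nonnegative terms on neighboring pairs. Using all windows of length $k$, where $2\le k<n$, gives*

$$J_{\rm team}\ge\frac{k-1}{k+1}J_{\rm teach}-5\,(n^4K^{2k}h)^{1/3}.$$

For a fixed teacher we may take $h=n(\log K)/T$. At fixed $k$ and $K$, polynomially many rounds in $n$ then make the last term small. Appendix E gives the proof.

## 6 Related work

**Privileged imitation and hidden contexts.** Weihs et al. (2021) identify the conditional average as the target of privileged imitation and use an auxiliary to gate supervision. Cai et al. (2024) and Song et al. (2025) give guarantees for distillation when the hidden state is exactly or approximately decodable. Swamy et al. (2022) show that a single history-dependent learner trained on-policy can approach a context-aware expert under identifiability conditions. Theorem 2 uses reward feedback in place of those conditions and allows every agent a different history.

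**Posterior sampling.** Lee et al. (2023) observe that supervised prediction of optimal actions implements posterior sampling. The use of Pinsker's inequality and an entropy budget comes from Russo & Van Roy (2016). Bubeck et al. (2015) extend it to arbitrary reward sequences. The closest result to ours is the entropy-rate bound of Min & Russo (2023), which has one decision maker. Phan et al. (2019) show that distorted posteriors can under-explore, which is the mechanism in Proposition 4. To our knowledge, the guarantee for separate posteriors and its matching lower bound are new.

**Correlated sampling and agreement.** Our sampler modifies the shared rejection sampling of Kleinberg & Tardos (2002) and Holenstein (2009). The threshold expansion in Appendix A is the one that defines the extension of Lovász (1983), and the restart argument is analogous to the stationarity argument of Blum & Mansour (2007). The idea that disagreement must carry information goes back to Aumann (1976), with quantitative bounds by Aaronson (2005). In those works agents learn one another's opinions directly, whereas ours may see nothing but noisy rewards.

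**Decentralized bandits.** Chang et al. (2021) study teams with hidden actions and private rewards. In collision models, Bubeck et al. (2021) and Gan (2026) obtain square-root regret without a communication channel. Those algorithms choose each agent's behavior in order to coordinate. A distilled student's action law is dictated by its predictions, and Theorem 3 shows that this restriction changes the attainable exponent.

## 7 Discussion and conclusion

With private reward feedback and a shared seed, a team can earn nearly the return of a teacher that none of its members can reproduce. The level of discrepancy plays no role in the guarantee. What matters is the drop in discrepancy after feedback, together with fitting error. Since the drops are limited by the teacher's entropy, ungated cross-entropy imitation approaches every teacher whose entropy per round is small enough.

**Limitations.** The students need memory, reward observations at deployment, and predictions of teammates' actions. Privileged information that makes the teacher's plan unpredictable in every round is not covered. Neither is a teacher that uses hidden state within an episode treated as one round. We bound the effect of fitting error but do not show that a neural optimizer makes it small. The constants are large, and we do not claim that the dependence on $n$ is optimal. Proposition 4 concerns pure imitation and says nothing about JSD combined with a policy gradient.

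## Reproducibility statement

The paper contains no experiments. The appendices give complete proofs, using standard inequalities and one cited formula for orthogonal polynomials.

## AI use statement

A language model produced the results and the text. The proofs have not been machine-checked.

## References

S. Aaronson. The complexity of agreement. *STOC*, 2005.

Anonymous. Discrepancy is not advice utility: On privileged multi-agent distillation. Manuscript under review, 2026.

R. Aumann. Agreeing to disagree. *Annals of Statistics*, 4(6), 1976.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

S. Bubeck, T. Budzinski, and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.

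Y. Cai, X. Liu, A. Oikonomou, and K. Zhang. Provable partially observable reinforcement learning with privileged information. *NeurIPS*, 2024.

W. Chang, M. Jafarnia-Jahromi, and R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.

C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

T. Holenstein. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing*, 5, 2009.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 49(5), 2002.

J. Lee, A. Xie, A. Pacchiano, Y. Chandak, C. Finn, O. Nachum, and E. Brunskill. Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*, 2023.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

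S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.

M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling and approximate inference. *NeurIPS*, 2019.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

Y. Song, D. Rohatgi, A. Singh, and J. A. Bagnell. To distill or decide? Understanding the algorithmic trade-off in partially observable RL. *NeurIPS*, 2025.

G. Swamy, S. Choudhury, J. A. Bagnell, and Z. S. Wu. Sequence model imitation learning with unobserved contexts. *NeurIPS*, 2022.

G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

L. Weihs, U. Jain, I.-J. Liu, J. Salvador, S. Lazebnik, A. Kembhavi, and A. Schwing. Bridging the imitation gap by adaptive insubordination. *NeurIPS*, 2021.

## A A one-round comparison at every proposal position

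**Setup and claim.** Drop the index $t$. An agent is *active* at position $s$ if it has rejected proposals $0,\dots,s-1$. Let $W_s$ be the expected reward, given $\omega$, if the agents active at $s$ adopt plan $Z$ and the others keep their accepted plans. Thus $W_0=r(Z)$. We prove that every finitely supported real sequence $w$ satisfies

$$\mathbb E\sum_sw_s\big(W_s-r(A)\big)\le\|w\|_1\Big(\frac{3nM}L+2e\Big)+\|w\|_2\sqrt{2nML}\,\sum_i\sqrt{I_i}. \tag{4}$$

Proposition 1 is the case $w=(1,0,0,\dots)$.

**Marginal contributions.** Condition on $\omega$ and on the proposals before $s$. Let $R$ be the active set and $\Psi$ the conditional expected reward. For a plan $c$ and a set $B\subseteq R$, let $f_c(B)$ be the expected reward if exactly the agents in $B$ accept $c$ at position $s$ and sampling then continues. Because proposals are i.i.d.,

$$f_c(\varnothing)=\Psi\quad\text{for every }c.$$

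Given $V_s$, let $\kappa_i(c)$ be agent $i$'s threshold for plan $c$, and put

$$\phi_c(m)=f_c(\{i\in R:\kappa_i(c)\ge m\}).$$

Define $g_i(c)=\phi_c(\kappa_i(c))-\phi_c(\kappa_i(c)+1)$ if $i\in R$ and $\kappa_i(c)\ge1$. Otherwise set $g_i(c)=0$. Then $|g_i(c)|\le1$. Positive thresholds are distinct and smaller than $N$, so telescoping from $\phi_c(N)=\Psi$ gives

$$\phi_c(m)=\Psi+\sum_{i:\,\kappa_i(c)\ge m}g_i(c),\qquad1\le m\le N. \tag{5}$$

The average of $\phi_c(m)$ over $c$, $m$, and $V_s$ is $\Psi$ by definition. Averaging (5) therefore yields

$$\sum_c\sum_i\mathbb E_{V_s}\Big[g_i(c)\frac{\kappa_i(c)}N\Big]=0. \tag{6}$$

Taking $c=Z$ and $m=1$ in (5) gives

$$\sum_ig_i(Z)=\phi_Z(1)-\Psi. \tag{7}$$

Moreover, $\phi_Z(1)=f_Z(R)$ unless some $\kappa_i(Z)$ is zero.

**Rounding and fitting errors.** Let $G_{i,s}(c)=\mathbb E[g_i(c)\mid\omega]$, which averages over $V_s$ and the earlier proposals. Subtract (6) from the average of (7). Replace $\kappa_i(c)/N$ first by $q_i(c)$, using (3), and then by $q_i^*(c)$. Since $\mathbb E[f_Z(R)\mid\omega]=W_s$, we obtain

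$$\Big|W_s-\mathbb E[r(A)\mid\omega]-\sum_{i,c}G_{i,s}(c)\big(\mathbf 1\{Z=c\}-q_i^*(c)\big)\Big|\le\rho, \tag{8}$$

where

$$\rho=\frac{2nM}L+\sum_i(1-Lq_i(Z))_++\sum_i\|q_i-q_i^*\|_1.$$

Condition on $H_i$ and use $q(1-Lq)_+\le1/(4L)$. This gives

$$\mathbb E(1-Lq_i(Z))_+=\mathbb E\sum_cq_i^*(c)(1-Lq_i(c))_+\le\frac M{4L}+\mathbb E\|q_i-q_i^*\|_1.$$

Hence $\mathbb E\rho\le3nM/L+2e$.

**Reading a contribution from private feedback.** If agent $i$ is active at $s$ and its threshold $\kappa$ there is positive, set

$$\sigma_{i,s}=\mathbf 1\{m_s=\kappa\}-\mathbf 1\{m_s=\kappa+1\}.$$

Otherwise set $\sigma_{i,s}=0$. This is a function of $(H_i,U)$. Each value of $(c_s,m_s)$ has probability $1/(MN)$, so (1) gives

$$G_{i,s}(c)=MN\,\mathbb E[\mathbf 1\{c_s=c\}\,\sigma_{i,s}Y_i\mid\omega].$$

Define

$$D_i=MN\sum_sw_s\,\sigma_{i,s}\big(\mathbf 1\{Z=c_s\}-q_i^*(c_s)\big).$$

By (8), the left side of (4) is at most $\|w\|_1\mathbb E\rho+\sum_i\mathbb E[D_iY_i]$.

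**Bounding the covariance.** Given $\omega$, the earlier proposals, and $(c_s,V_s)$, the variable $\sigma_{i,s}$ has mean zero and second moment at most $2/N$. The summands of $D_i$ are therefore orthogonal, and

$$\mathbb ED_i^2\le M^2N^2\|w\|_2^2\cdot\frac2N\cdot\frac1M\,\mathbb E\sum_cq_i^*(c)(1-q_i^*(c))\le2MN\|w\|_2^2.$$

The variable $D_i$ is a function of $(H_i,U,Z)$. Since $U$ is independent of $\omega$, we have $\mathbb E[D_i\mid H_i,U]=0$. Thus

$$\mathbb E[D_iY_i]=\mathbb E\Big[D_i\big(\mathbb E[Y_i\mid H_i,U,Z]-\mathbb E[Y_i\mid H_i,U]\big)\Big].$$

By Pinsker's inequality and $Y_i\in[0,1]$, the difference of conditional means has second moment at most $I_i/2$. Cauchy–Schwarz gives $\mathbb E[D_iY_i]\le\|w\|_2\sqrt{MNI_i}$. As $N\le2nL$, this proves (4). ∎

## B The entropy budget and extrapolation

**Summing the drops.** Write $\mathbf Z=(Z_1,\dots,Z_T)$. Since $H_{t+1,i}$ contains $(H_{t,i},U_t,Y_{t,i})$,

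$$I_{t,i}\le I(\mathbf Z;U_t,Y_{t,i}\mid H_{t,i})\le\mathrm{Ent}(\mathbf Z\mid H_{t,i})-\mathrm{Ent}(\mathbf Z\mid H_{t+1,i}).$$

Summing over $t$ and applying Jensen's inequality gives

$$\frac1T\sum_t\sqrt{I_{t,i}}\le\sqrt h. \tag{9}$$

**Proof of Theorem 2(a).** Put $x=(M/(nh))^{1/3}$ and $\varepsilon_0=nM/x=(n^4M^2h)^{1/3}$. If $x<1$, the claim follows from $\Delta\le1$. Otherwise $x\le L\le2x$. Proposition 1 and (9) give

$$\Delta\le\frac{3nM}x+2\bar e+n\sqrt{4nMxh}=5\varepsilon_0+2\bar e.$$

**The sequence $W_s$ is nearly a polynomial.** Fix a round and $\omega$. The list of plans accepted so far, with blanks for active agents, is a time-homogeneous Markov chain. Let $P$ be its transition matrix. Each agent accepts a given proposal with probability at most $1/M$, so the state changes with probability at most $n/M$. Hence $\|P-\mathrm{Id}\|_{\infty\to\infty}\le2n/M$.

Let $F$ map a state to the reward obtained by filling its blanks with $Z$. Then $W_s$ is $P^sF$ evaluated at the blank state. Expanding $P^s=(\mathrm{Id}+(P-\mathrm{Id}))^s$ gives

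$$W_s=\sum_j\binom sj\gamma_j,\qquad|\gamma_j|\le(2n/M)^j.$$

Put $S=\lfloor M/(2n)\rfloor+1$. For an integer $d\ge1$, let $p(s)=\sum_{j<d}\binom sj\gamma_j$. This polynomial has degree below $d$, and

$$p(0)=W_0,\qquad|W_s-p(s)|\le\sum_{j\ge d}\frac1{j!}\le\frac2{d!}\quad(0\le s<S). \tag{10}$$

**Extrapolation weights.** We construct $w$ on $\{0,\dots,S-1\}$ such that $\sum_sw_su(s)=u(0)$ for every polynomial $u$ of degree below $d$, and

$$\|w\|_2\le d/\sqrt S,\qquad\|w\|_1\le d. \tag{11}$$

If $d>S$, take $w=(1,0,\dots,0)$. Otherwise use the discrete Chebyshev polynomials $t_j$, where $t_j(s)$ is $j!$ times the $j$th forward difference of $\binom sj\binom{s-S}j$. For $j<S$ they have degree $j$ and are orthogonal on $\{0,\dots,S-1\}$, with

$$\|t_j\|_2^2=\frac S{2j+1}\prod_{l=1}^j(S^2-l^2)$$

(Szegő, 1975, Section 2.8). The definition gives $|t_j(0)|=\prod_{l=1}^j(S-l)$. Set

$$w_s=\sum_{j<d}\frac{t_j(0)\,t_j(s)}{\|t_j\|_2^2}.$$

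Orthogonality gives the reproducing property and

$$\|w\|_2^2=\sum_{j<d}\frac{t_j(0)^2}{\|t_j\|_2^2}\le\sum_{j<d}\frac{2j+1}S=\frac{d^2}S.$$

The bound on $\|w\|_1$ follows by Cauchy–Schwarz.

**Proof of Theorem 2(b).** The weights sum to one. By (10) and (11), $|r(Z)-\sum_sw_sW_s|\le2d/d!$. Combine this with (4), (9), and $S\ge M/(2n)$ to get

$$\Delta\le d\Big(\frac{3nM}L+2\bar e+2n^2\sqrt{Lh}+\frac2{d!}\Big).$$

Take $d=\lceil\log_2(2/\varepsilon)\rceil$, so that $d!\ge2^{d-1}\ge1/\varepsilon$. Since $nM/\varepsilon\le L\le2nM/\varepsilon$ and $\varepsilon^3=n^5Mh$, the bracket is at most $(3+2\sqrt2+2)\varepsilon+2\bar e\le8\varepsilon+2\bar e$. ∎

## C A tracking task that is hard for every coupling

**Setup.** Put $K=M/2$ and $D=\lceil4\sqrt T\rceil\le5\sqrt T$. Let $B_1,\dots,B_K$ be independent simple symmetric random walks started at zero. Let $\tau_j$ be the first time that $|B_j|=D$, and set

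$$p_j(t)=\frac12+\frac{B_j(\min\{t,\tau_j\})}{2D}.$$

Draw $j^*$ uniformly from $\{1,\dots,K\}$, independently of the walks, and then draw $\beta\sim\mathrm{Ber}(p_{j^*}(T))$.

Both agents have action set $\{1,\dots,K\}\times\{0,1\}$. The reward is $\mathbf 1\{a_1=a_2\}$, and both observe it. The teacher assigns $(j^*,\beta)$ to both agents in every round, which is optimal. Before round $t$, agent 1 observes $B_1(t),\dots,B_K(t)$. Agent 2 has no side signal.

Agent 1's history is a function of the walks so far and of independent seeds. Each $p_j$ is a martingale, so agent 1 plays $(j,1)$ with probability $p_j(t)/K$. Put $y_{t,j}=K\Pr(A_{t,2}=(j,1)\mid H_{t,2})$. Given both histories, the agents fail to match with probability at least the total variation distance between their action laws. That distance is at least

$$\lambda_t=\frac1{2K}\sum_j|p_j(t)-y_{t,j}|.$$

Let $\ell=\lfloor(b^2T)^{1/3}/2\rfloor$. Since $b\le T$, we have $2\ell\le T$. If $\ell<2^{22}$, then $T$ is bounded by a universal constant, and the theorem follows from $\Delta\ge\mathbb E\lambda_1/T\ge1/(4DT)$. Assume from now on that $\ell\ge2^{22}$.

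**Few failures permit few responses.** Consider a block of $2\ell$ consecutive rounds. Let $F$ count its failures and let $\Lambda$ be the sum of its $\lambda_t$. Then $\mathbb EF\ge\mathbb E\Lambda$.

Condition on all seeds and on the walks before the block. Within the block, the array $(y_{t,j})$ is then determined by the set of rounds in which the team fails. There are at most $(T+1)^{b-1}\le2^K$ such sets of size below $b$. They give a list of at most $2^K$ arrays, and this list does not depend on the walk increments in the block.

**No listed response tracks the walks.** Fix an array in the list and one of the block's last $\ell$ rounds. Put $a=\sqrt\ell/(2^{12}D)$, and call $j$ *close* if

$$\Big|\frac12+\frac{B_j(t)}{2D}-y_{t,j}\Big|<a.$$

At most $2Da+1$ values of $B_j(t)$ with the correct parity qualify. Each has conditional probability at most $\ell^{-1/2}$. So $j$ is close with probability at most $2^{-10}$, independently across $j$. The probability that at least $K/2$ indices are close is at most $2^K2^{-5K}=16^{-K}$.

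Say that the array *tracks* if this happens in at least half of the last $\ell$ rounds. By Markov's inequality and a union bound, some listed array tracks with probability at most $2^K\cdot2\cdot16^{-K}\le1/4$.

**Counting failures.** Remove the conditioning. Kolmogorov's inequality gives $\Pr(\tau_j\le T)\le T/D^2\le1/16$. Hence more than $K/4$ walks are stopped by time $T$ with probability at most $1/4$.

With probability at least $1/2$, therefore, no listed array tracks and at most $K/4$ walks are stopped. Suppose that this event occurs and $F<b$. The realized array is then in the list. In at least $\ell/2$ rounds, at least $K/4$ indices are neither close nor stopped, so $\lambda_t\ge a/8$ in those rounds. It follows that

$$2\,\mathbb EF\ge\mathbb E(F+\Lambda)\ge\frac12\min\Big\{b,\frac{a\ell}{16}\Big\}.$$

Since $\ell\ge(b^2T)^{1/3}/4$ and $D\le5\sqrt T$, this gives $\mathbb EF\ge c_1b$ for a universal $c_1>0$. There are at least $T/(4\ell)$ disjoint blocks. Thus

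$$\Delta\ge\frac{c_1b}{4\ell}\ge\frac{c_1}2\Big(\frac bT\Big)^{1/3}.\qquad∎$$

**Discrepancy in this task.** The index $j^*$ is independent of both histories. Hence $\mathrm{Ent}(Z_t\mid H_{t,i})\ge\log K$ in every round.

## D Failures of other objectives and couplings

In each task below, the agents observe the reward exactly and receive only the side signals stated.

**Proof of Proposition 4.** Let $p=1/(1+\log_2(2T+1))<1/2$, and draw one hidden bit $\beta\sim\mathrm{Ber}(p)$. Set $r(0,0)=1/2$ and $r(1,1)=\beta$, and give mixed actions reward zero. The unique optimal plan is $(\beta,\beta)$.

As long as agent 1 has never played one, no observation of either agent depends on $\beta$. Agent 1's posterior therefore remains $p$. The derivative of $\mathrm{JSD}(\delta_1,\mathrm{Ber}(x))$ is $-\frac12\log(1+1/x)$, and the case of target zero is symmetric. In particular, target one has the larger discrepancy, so $w_1\le w_0$.

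The derivative of the objective tends to $-\infty$ at zero and to $+\infty$ at one. Its minimizer is interior and satisfies

$$pw_1\log\Big(1+\frac1x\Big)=(1-p)w_0\log\Big(1+\frac1{1-x}\Big)\ge(1-p)w_0\log2.$$

Hence $1+1/x\ge2^{(1-p)/p}=2T+1$, that is, $x\le1/(2T)$. Given $\beta=1$, agent 1 never plays one with probability at least $1/2$. On that event, every round loses at least $1/2$. No round has negative loss, so $\Delta\ge p/4$. ∎

**Proof of Proposition 5.** For case 1, let $\beta$ be a fair hidden bit, let the teacher play $(\beta,\beta)$, and reward matching. No observation depends on $\beta$. The posteriors stay uniform, and $\Delta=1/2$.

For case 2, draw three bits uniformly from the six nonconstant triples and show bit $i$ to agent $i$. The teacher assigns the majority bit to all agents. The reward is one when all actions agree. Each agent's initial posterior for action one is $1/3$ or $2/3$, and both values always occur in the team.

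Let $\Phi_t$ be the common sampling map. While the posteriors keep these values, the reward is $\mathbf 1\{\Phi_t(1/3,U_t)=\Phi_t(2/3,U_t)\}$, a function of the seed alone. By induction, the posteriors never change. The two action laws have total variation distance $1/3$, so $\Delta\ge1/3$.

For case 3, pair the task of case 1 with the task in which the teacher plays $(\beta,1-\beta)$ and mismatching is rewarded. In both tasks, the posterior of each coordinate stays uniform. The joint action law is therefore the same in both, and the two losses sum to one. At least one of them is at least $1/2$. If the maps vary with the round, which of the two tasks this is may depend on $T$. ∎

## E Group proposals

**The one-round inequality.** Write $M=M_{\mathcal C}$ and $N=k(L+1)$. Apply Appendix A at position $s=0$, with $c=(C,z)$ and $R=C$. Set $g_i(c)=0$ for $i\notin C$. Members of one group have different ranks, so their positive thresholds are distinct. Equations (5) and (6) hold unchanged.

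Each agent's decisions depend only on its own auxiliary and the proposals. If all members of $C$ accept $(C,Z_C)$, the other agents simply restart. Hence

$$f_{(C,Z_C)}(C)=\mathbb E[r(Z_C,A_{-C})\mid\omega].$$

Sum (7) over the proposals $(C,Z_C)$, $C\in\mathcal C$, and subtract (6). Rounding contributes at most $2kM/L$. Zero thresholds contribute at most $\sum_Ck|\mathcal Z_C|/(4L)=kM/(4L)$ in expectation.

When the first proposal is $(C,z)$ with $i\in C$, put

$$D_i=MN\sigma_{i,0}\big(\mathbf 1\{Z_C=z\}-\Pr(Z_C=z\mid H_i)\big),$$

and put $D_i=0$ otherwise. If agent $i$ belongs to $\nu_i$ groups, the variance calculation gives $\mathbb ED_i^2\le2MN\nu_i$. The covariance step is unchanged, so

$$\sum_C\mathbb E[r(Z_C,A_{-C})-r(A)]\le\frac{3kM}L+\sum_i\sqrt{MN\nu_iI_i}.$$

**Averaging over rounds.** Use (9), $N\le2kL$, and $\sum_i\sqrt{\nu_i}\le\sqrt{nk|\mathcal C|}$. The time average is at most

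$$\frac{3kM}L+k\sqrt{2n|\mathcal C|MLh}.$$

Put $x=(M/(n|\mathcal C|h))^{1/3}$. If $x\ge1$, then $x\le L\le2x$ and this is at most $5kM/x$, which is the claimed bound. If $x<1$, the claimed bound exceeds $|\mathcal C|$ and holds trivially.

**The ring.** Each neighboring pair lies in $k-1$ windows and meets $k+1$ windows. The pair rewards are nonnegative, so

$$\sum_C\big[r(Z_C,A_{-C})-r(A)\big]\ge(k-1)r(Z)-(k+1)r(A).$$

Here $|\mathcal C|=n$ and $M\le nK^k$. Substituting these values and dividing by $k+1$ completes the proof of Theorem 6. ∎
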